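# Canonical Correlations with Tyler's Weights in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbf R^p$ and $\mathbf y_1,\dots,\mathbf y_n\in\mathbf R^q$ be independent samples from two arbitrary distributions which give no mass to hyperplanes. Each sample is reweighted by means of Tyler's (1987) M-estimator, and $\rho_1\ge\dots\ge\rho_q$ are the canonical correlations of the reweighted data. Suppose that $q\le p$, $p+q<n$, $q\to\infty$ and $\limsup p/n<1$. We show that $\rho_1$, $\rho_q$ and the empirical distribution of the $\rho_j$ obey the first order limit theorems known from the Gaussian model, uniformly over all such distributions. For instance, $\rho_1=(1+o_p(1))\big((p/n)^{1/2}+(q/n)^{1/2}\big)$ if $p/n\to0$. No moments, symmetry or independence of components are required. The underlying theorem concerns two projections with nearly constant diagonals, one of which is permuted at random. It contains Friedman's theorem on random regular graphs as a special case. The main tool is a second moment bound for the coefficients of a characteristic polynomial.

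**Keywords and phrases:** canonical correlations, dimensional asymptotics, leverage, random permutation, Roy's largest root, Tyler's M-estimator

## 1 Introduction

Much of multivariate analysis rests on the extreme eigenvalues of sample covariance matrices, and in high dimension these depend heavily on the underlying model. Dümbgen (1997) therefore looked for estimators of scatter whose extreme eigenvalues retain their Gaussian behavior more generally, canonical correlations being one of his motivations. He proved that Tyler's (1987) M-estimator has this property for elliptical distributions if $p\to\infty$ and $p/n\to0$. For other distributions he obtained the Gaussian rate under moment conditions on the directions, provided that $p=O(n^{1/3})$.

The elliptical theory was developed further by Zhang, Cheng and Singer (2016), Franks and Moitra (2020) and Lau and Ramachandran (2025). Romanov, Kur and Nadler (2023) treat several classes of distributions with concentration properties. The present paper exhibits a classical eigenvalue problem in which Tyler's estimator makes such models unnecessary.

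Let $\rho_1\ge\dots\ge\rho_q$ be the sample canonical correlations between two independent samples of size $n$ in $\mathbf R^p$ and $\mathbf R^q$, where $q\le p$ and $p+q<n$. Put $a:=p/(n-1)$ and $b:=q/(n-1)$. For Gaussian data with dimensions proportional to $n$, the limiting empirical distribution of the $\rho_j^2$ was found by Wachter (1980), and

$$
\rho_1=(1+o_p(1))\Big(\sqrt{a(1-b)}+\sqrt{b(1-a)}\Big);\tag{1.1}
$$

see Johnstone (2008) for a finer result. This is the level up to which large canonical correlations are produced by chance alone. The expansion extends to linear images of vectors with independent components under a tail condition (Yang 2022). In general it is false. As soon as $pq/n\to\infty$, there are independent samples with $\rho_1\to_p1$.

Our main result is that (1.1) holds for *all* pairs of distributions giving no mass to hyperplanes, once each sample has been weighted by means of Tyler's estimator. As for the dimensions, we need in addition only that $q\to\infty$ and $\limsup p/n<1$. This covers both Dümbgen's regime $p/n\to0$ and the proportional one.

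The weights are defined in Section 2. Their decisive property is that they equalize the leverages, that is, the diagonal entries of the hat matrix. Section 3 treats two deterministic projections with nearly constant diagonals, one of which is permuted at random, and determines the extreme angles between their ranges. Section 4 returns to the statistical problem.

Several earlier results are close to ours. In fixed dimension, Taskinen, Kankainen and Oja (2003) test independence with standardized spatial signs. For proportional dimensions, the limit of the *empirical distribution* of the angles is essentially a consequence of the asymptotic freeness over the diagonal established by Au et al. (2021); see also Kunisky (2023). Such results do not exclude outlying eigenvalues. Outliers have been excluded when both projections average over blocks of equal size. This is the theorem of Friedman (2008) on random regular graphs, together with its bipartite version (Brito, Dumitriu and Harris 2022). For other proofs and for polynomials in permutation matrices see Bordenave (2020), Bordenave and Collins (2019) and Chen et al. (2024).

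For general projections with constant diagonals, the inequality of Mackey et al. (2014) gives $\rho_1=O_p((p\log p/n)^{1/2})$, which is void in the proportional regime. The sharper inequalities of Brailovskaya and van Handel (2024) and Tropp (2026) for independent sums also require that $n/p$ dominate a power of $\log p$ when the summands have the present size.

We exclude outliers by showing that a characteristic polynomial is tight on a disc. This strategy is due to Bordenave, Chafaï and García-Zelada (2022), and Coste, Lambert and Zhu (2024) applied it to sums of random permutation matrices. Expected characteristic polynomials under random permutations were computed by Marcus, Spielman and Srivastava (2018). What is needed here is a sharp bound for second moments which uses no structure of the two projections beyond their diagonals. Section 5 contains the proofs.

## 2 Definition and basic properties of the weighted canonical correlations

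We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm and $\|\cdot\|_E$ for the Euclidean norm of a matrix. Further $\mathbf 1:=(1,\dots,1)'\in\mathbf R^n$, $I_o:=I-\mathbf 1\mathbf 1'/n$ and $(n)_m:=n(n-1)\cdots(n-m+1)$. A *projection* is always an orthogonal projection $P\in\mathbf R^{n\times n}$ with $P\mathbf 1=0$. If $P$ has rank $p$, let

$$
\Delta(P):=\sum_{i=1}^n(P_{ii}-p/n)^2 .
$$

**Definition.** Let $\kappa\ge1$. A projection $P$ of rank $p$ is *$\kappa$-balanced* if

$$
\max_iP_{ii}\le\kappa p/n\qquad\text{and}\qquad\Delta(P)\le\kappa p/n .
$$

Let $n>p+1$, and let $x_1,\dots,x_n\in\mathbf R^p$ be in *general position*, meaning that no affine hyperplane contains $p+1$ of them. Put $\tilde x_i:=(x_i',1)'$. A proper linear subspace of $\mathbf R^{p+1}$ of dimension $d$ contains at most $d$ of the $\tilde x_i$. By Tyler (1987) and Kent and Tyler (1988), see Theorem 2.1 of Dümbgen (1997), there is thus a positive definite matrix $\widehat\Sigma$, unique up to a scalar factor, such that

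$$
\widehat\Sigma=\frac{p+1}{n}\sum_{i=1}^nw_i^2\,\tilde x_i\tilde x_i'\qquad\text{with}\quad w_i:=(\tilde x_i'\widehat\Sigma^{-1}\tilde x_i)^{-1/2}.\tag{2.1}
$$

This amounts to computing the Cauchy maximum likelihood estimator of location and scatter (Kent and Tyler 1991). We define the *scores*

$$
s_i:=w_i(x_i-\bar x_w),\qquad\bar x_w:=\sum_iw_ix_i\Big/\sum_iw_i .
$$

Let $P(x_1,\dots,x_n)$ be the projection onto the column space of the matrix with rows $s_1',\dots,s_n'$.

**Lemma 2.1** *The projection $P(x_1,\dots,x_n)$ has rank $p$ and is $2$-balanced. It is invariant under nonsingular affine transformations of the data. Permuting the data permutes its rows and columns accordingly.*

The *canonical correlations* $\rho_1\ge\dots\ge\rho_q$ of two projections $P,Q$ of ranks $p\ge q$ are the $q$ largest singular values of $PQ$. The *weighted canonical correlations* of two samples are those of $P(x_1,\dots,x_n)$ and $P(y_1,\dots,y_n)$. In other words, they are the ordinary sample canonical correlations of the two sets of scores.

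## 3 Two balanced projections and a random permutation

From now on $p=p_n$ and $q=q_n$, and as $n\to\infty$ we assume that

$$
q\le p,\qquad p+q<n,\qquad q\to\infty,\qquad\limsup p/n<1 .\tag{3.1}
$$

With $a,b$ as in Section 1 let

$$
\mu:=a(1-b)+b(1-a),\qquad\sigma:=\big(a(1-a)b(1-b)\big)^{1/2}.
$$

Wachter's distribution $W=W_{a,b}$ has the density

$$
\frac{\big(4\sigma^2-(x-\mu)^2\big)^{1/2}}{2\pi b\,x(1-x)},\qquad|x-\mu|<2\sigma .
$$

The endpoints $\mu\pm2\sigma$ of its support equal $\big(\sqrt{a(1-b)}\pm\sqrt{b(1-a)}\big)^2$.

Let $P=P_n$ and $Q=Q_n$ be non-random projections of ranks $p$ and $q$. For a matrix $M$ write $M^\pi:=(M_{\pi(i)\pi(j)})_{i,j}$, where $\pi$ is a uniformly distributed permutation of $\{1,\dots,n\}$. Define

$$
A:=\frac{P-aI_o}{\sqrt{a(1-a)}},\qquad B:=\frac{Q-bI_o}{\sqrt{b(1-b)}},\qquad D(z):=\det(I-zAB^\pi),\quad z\in\mathbf C .
$$

Our basic result says that $D$ is bounded and bounded away from zero on compact subsets of the unit disc. Here and below, a term $O_p(1)$ may be infinite with probability tending to zero.

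**Theorem 3.1** *Suppose that (3.1) holds and that $P,Q$ are $\kappa$-balanced for some fixed $\kappa$. Then for every $r<1$,*

$$
\max_{|z|\le r}\big|\log|D(z)|\big|=O_p(1).
$$

A squared canonical correlation outside the support of $W$ produces a zero of $D$ in the unit disc. This leads to the following theorem.

**Theorem 3.2** *Under the assumptions of Theorem 3.1 let $\rho_1\ge\dots\ge\rho_q$ be the canonical correlations of $P$ and $Q^\pi$.*

**[a]** *The extreme ones satisfy*

$$
\frac{\rho_1^2-\mu}{\sigma}\to_p2\qquad\text{and}\qquad\frac{\rho_q^2-\mu}{\sigma}\to_p-2 .
$$

*In particular, (1.1) holds.*

**[b]** *Their empirical distribution satisfies*

$$
\sup_x\Big|q^{-1}\#\{j:\rho_j^2\le x\}-W([0,x])\Big|\to_p0 .
$$

**[c]** *If in addition $\limsup(p+q)/n<1$, then*

$$
\sum_{j=1}^q\log(1-\rho_j^2)=(n-1)\log\frac{(1-a)^{1-a}(1-b)^{1-b}}{(1-a-b)^{1-a-b}}+O_p(1).
$$

**Remark 3.3** Fix $d\ge3$ and let $n=dm$ be even. Let $P+\mathbf 1\mathbf 1'/n$ average over $n/2$ disjoint pairs, and let $Q+\mathbf 1\mathbf 1'/n$ average over $m$ disjoint sets of size $d$. Both $P$ and $Q$ have constant diagonals. Regard the permuted sets as vertices and the pairs as edges. This is the configuration model for a random $d$-regular multigraph. If $\lambda_1\ge\dots\ge\lambda_m$ are its adjacency eigenvalues, then $\rho_j^2=(d+\lambda_{j+1})/(2d)$. Part [a] becomes

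$$
\lambda_2\to_p2\sqrt{d-1},\qquad\lambda_m\to_p-2\sqrt{d-1},
$$

which is Friedman's (2008) theorem for this model. That theorem is not used in our proofs.

Some condition on the diagonals is indispensable, even for part [b].

**Proposition 3.4** *Suppose that (3.1) holds, and let $P,Q$ be arbitrary projections of ranks $p,q$. Then*

$$
\mathbb E\sum_{j=1}^q\rho_j^4=q\int x^2\,W(dx)+\frac{\Delta(P)\Delta(Q)}{n}+O\Big(\frac{pq}{n^2}\Big).
$$

Thus part [b] fails if the leverage variances $\Delta(P)/n$ and $\Delta(Q)/n$ both stay away from zero. Consequently, in proportional dimension, a weighting scheme which yields Wachter's law for all data has to equalize the leverages asymptotically in mean square.

## 4 Asymptotic behavior of the weighted canonical correlations in high dimension

**Theorem 4.1** *Suppose that (3.1) holds. For each $n$ let $(\mathbf x_1,\dots,\mathbf x_n)$ and $(\mathbf y_1,\dots,\mathbf y_n)$ be independent tuples of random vectors in $\mathbf R^p$ and $\mathbf R^q$. Suppose that both are in general position almost surely and that one of them is exchangeable. Then their weighted canonical correlations satisfy the assertions of Theorem 3.2.*

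The assumptions hold for independent i.i.d. samples from any two distributions giving no mass to affine hyperplanes. Since these distributions may vary arbitrarily with $n$, the convergence is uniform over them.

**Remark 4.2** Let $S$ be the joint sample covariance matrix of the two sets of scores, and let $S_o$ be its block diagonal part. The ratio of the extreme eigenvalues of $S_o^{-1}S$ is $\gamma(S_o^{-1}S)=(1+\rho_1)/(1-\rho_1)$. If $p/n\to0$, however slowly, Theorem 4.1 yields

$$
\gamma(S_o^{-1}S)=1+2(p/n)^{1/2}+2(q/n)^{1/2}+o_p\big((p/n)^{1/2}\big).
$$

This is a counterpart for two independent blocks of Dümbgen's expansion $1+4(p/n)^{1/2}+o_p((p/n)^{1/2})$, without elliptical symmetry.

**Remark 4.3** Consider the permutation test of independence based on the weighted $\rho_1^2$, at a fixed level in $(0,1)$. By Lemma 2.1 and Theorem 3.2, under (3.1) its critical value equals $\mu+(2+o(1))\sigma$, uniformly over *all* data sets in general position. This holds whether or not the hypothesis is true.

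Theorem 3.2 applies also to the multivariate analysis of variance with a growing number of groups of equal size. For the projection onto the group contrasts has constant diagonal, so that only the responses need to be weighted.

**Remark 4.4** The weights cannot be omitted. Let all $n(p+q)$ data entries be i.i.d. and continuously distributed. Choose their tails, depending on $n$, so heavy that with probability tending to one every normalized data column is within $1/n$ of a signed standard basis vector. The positions of the $p+q$ dominant entries are independent and uniformly distributed. If $pq/n\to\infty$, then with probability tending to one some column of the first sample shares its position with a column of the second. Hence the largest ordinary canonical correlation tends to one in probability.

## 5 Proofs

### 5.1 Proof of Lemma 2.1

Let $H$ be the hat matrix of the matrix with rows $w_i\tilde x_i'$. It has rank $p+1$, and (2.1) gives $H_{ii}=(p+1)/n$. The scores sum to zero, and their column space is a $p$-dimensional subspace of the range of $H$. Thus $P=H-vv'$ for a unit vector $v$. It follows that $P_{ii}\le(p+1)/n$ and $v_i^2\le(p+1)/n$, whence

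$$
\Delta(P)=\sum_i(1/n-v_i^2)^2=\sum_iv_i^4-1/n\le p/n .
$$

By uniqueness of $\widehat\Sigma$, an affine transformation of the data multiplies all weights by a common factor, and a permutation of the data permutes them, again up to a common factor. This proves the remaining assertions. $\square$

### 5.2 Preliminaries for Section 3

We use the classical normal form of two projections. Since $q\le p$ and $p+q\le n-1$, the space $\mathbf 1^\perp$ is the orthogonal sum of the following subspaces, invariant under $P$ and $Q^\pi$:

- $q$ planes, on the $j$th of which both matrices have rank one and $\operatorname{trace}(PQ^\pi)=\rho_j^2$;
- a space of dimension $p-q$, on which $P=I$ and $Q^\pi=0$;
- a space of dimension $n-1-p-q$, on which both vanish.

On the $j$th plane, $AB^\pi$ has determinant one and trace $\xi_j:=(\rho_j^2-\mu)/\sigma$. Hence

$$
D(z)=(1-\zeta_-z)^{p-q}(1-\zeta_+z)^{n-1-p-q}\prod_{j=1}^q(1-\xi_jz+z^2),\tag{5.1}
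$$

where

$$
\zeta_-:=-\Big(\frac{(1-a)b}{a(1-b)}\Big)^{1/2}\in[-1,0),\qquad\zeta_+:=\Big(\frac{ab}{(1-a)(1-b)}\Big)^{1/2}\in(0,1].
$$

In particular, $AB^\pi$ has at most $2q$ non-real eigenvalues, and these have modulus one. Define $\tau_k$ and $e_k$ by

$$
\tau_k:=\operatorname{trace}\big((AB^\pi)^k\big),\qquad D(z)=\sum_{k\ge0}(-z)^ke_k .
$$

For any projection $P$ the matrix $A$ is symmetric with

$$
A\mathbf 1=0,\qquad\operatorname{trace}(A)=0,\qquad\|A\|_E^2=n-1.\tag{5.2}
$$

Let $r_i:=\sum_jA_{ij}^2$. Under the assumptions of Theorem 3.1, which are in force in Sections 5.3 and 5.4,

$$
\|A\|^2=O(n/q),\qquad\sum_iA_{ii}^2=O(1),\qquad\max_ir_i=O(1),\qquad\frac1n\sum_ir_i^s\to1\tag{5.3}
$$

for every fixed $s\ge1$. Indeed, the nonzero eigenvalues of $A$ are $((1-a)/a)^{1/2}$ and $-(a/(1-a))^{1/2}$, while

$$
A_{ii}=\frac{P_{ii}-p/n}{\sqrt{a(1-a)}},\qquad r_i=1-\frac1n+\frac{1-2a}{a(1-a)}\Big(P_{ii}-\frac pn\Big).
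$$

So the $r_i$ are bounded and $n^{-1}\sum_i(r_i-1)^2=O(1/p)$. Both (5.2) and (5.3) hold for $B$ as well.

### 5.3 Traces of fixed order

For a multigraph $G$ with vertex set $V$, loops being allowed, put

$$
\hom(G,A):=\sum_{i:V\to\{1,\dots,n\}}\ \prod_{\text{edges }\{u,v\}}A_{i(u)i(v)} .
$$

Let $\operatorname{inj}(G,A)$ be the same sum over injective maps $i$. Expansions in such sums are standard for permutation invariant matrices (cf. Au et al. 2021). A *bundle* is a graph without loops which consists of two vertices joined by at least two edges.

**Lemma 5.1** *Let $G$ be a fixed multigraph with $m$ vertices, each lying on some edge or loop. Then $\limsup n^{-m/2}|\operatorname{inj}(G,A)|\le1$. The limit is zero unless every component of $G$ is a bundle.*

**Proof of Lemma 5.1:** By Möbius inversion, $\operatorname{inj}(G,A)-\hom(G,A)$ is a fixed linear combination of terms $\hom(G',A)$, where $G'$ arises from $G$ by identifying vertices. So it suffices to prove the assertions for $\hom$. Since $\hom$ is multiplicative over components, let $G$ be connected.

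If $m=1$, then $\hom(G,A)=\sum_iA_{ii}^s$, which is zero for $s=1$ and $O(1)$ for $s\ge2$. Now let $m\ge2$. If some vertex lies on just one edge, then $\hom(G,A)=0$, because $A\mathbf 1=0$. Thus suppose that each vertex lies on at least two edges, a loop counting as one.

Order the vertices so that every initial segment is connected, and assign each edge to its later endpoint. We take absolute values and sum over the labels $i(v)$ from the last vertex to the first. The rows and the diagonal of $A$ have bounded Euclidean norms. Hence a vertex with no, one, or at least two assigned edges contributes a factor $n$, $O(n^{1/2})$ or $O(1)$, respectively. Only the first vertex can be of the first kind, and the last vertex is of the third kind. This gives the bound $O(n^{m/2})$.

If $G$ has a loop, we start the ordering at its vertex and gain a factor $n^{-1/2}$. If $G$ is a bundle with $s$ edges, then $|\hom(G,A)|\le\sum_ir_i^{s/2}=(1+o(1))n$.

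There remains the case of $m\ge3$ and no loops. Choose a vertex $w$ such that $G-w$ is connected. The graph $G-w$ has at least two vertices whose removal leaves it connected. Choose one of them, $u$, such that $w$ has a neighbor other than $u$, and let the ordering end with $u,w$. If two or more edges are assigned to $u$, we gain a factor $n^{-1/2}$ again.

Otherwise $u$ has one edge to an earlier vertex $u_o$ and $s\ge1$ edges to $w$. The sum over the labels of $u$ and $w$, taken with signs, has the form

$$
\sum_{j,l}A_{i(u_o)j}\,A_{jl}^s\,g_l\qquad\text{with }|g|=O(1).
$$

The matrix $(A_{jl}^s)_{j,l}$ has operator norm $o(n^{1/2})$ if $s=1$, and it has bounded absolute row sums if $s\ge2$. Hence the two vertices contribute $o(n^{1/2})$ instead of $O(n^{1/2})$. $\square$

**Lemma 5.2** *For every fixed $k\ge1$, $\ \limsup\mathbb E(\tau_k^2)\le(2k+1)^5$.*

**Proof of Lemma 5.2:** Let $V$ be the vertex set of two disjoint cycles of length $2k$, whose edges belong alternately to two perfect matchings $\alpha$ and $\beta$. Then $\tau_k^2$ is a sum over maps $i:V\to\{1,\dots,n\}$, with entries of $A$ along $\alpha$ and entries of $B^\pi$ along $\beta$. Sorting these maps by the partition $\nu$ of $V$ into their level sets yields

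$$
\mathbb E(\tau_k^2)=\sum_\nu\frac{\operatorname{inj}(\alpha/\nu,A)\,\operatorname{inj}(\beta/\nu,B)}{(n)_{\#\nu}},\tag{5.4}
$$

where $\alpha/\nu$ and $\beta/\nu$ are the quotient graphs. By Lemma 5.1 it suffices to count the partitions for which both quotients consist of bundles.

Regard $\alpha,\beta$ as involutions of $V$. A vertex of a bundle has only one neighbor, so such a partition is invariant under $\alpha$ and $\beta$. On either cycle these involutions generate a dihedral group of order $2k$ which acts regularly. The invariant partitions of this cycle correspond to subgroups. As each subgroup is generated by two elements, there are at most $(2k)^2$ of them.

Given its restrictions to the two cycles, an invariant partition is determined by naming a vertex of the second cycle, if any, which is equivalent to a fixed vertex of the first. So the total number is at most $(2k)^4(2k+1)$. $\square$

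### 5.4 The coefficients of the characteristic polynomial

The next lemma is the core of the paper.

**Lemma 5.3** *For every $\delta>0$ there exist $\epsilon>0$ and $C_\delta<\infty$ such that for all sufficiently large $n$,*

$$
\mathbb E(e_k^2)\le C_\delta\exp(\delta k)\qquad\text{for }1\le k\le\epsilon^2q .
$$

Its proof utilizes two further lemmas. The first one is combinatorial.

**Lemma 5.4** *Let $M\in\mathbf R^{n\times n}$ be symmetric with nonnegative entries and row sums at most $x\le1/10$. Then, with a universal constant $C$,*

$$
\Xi(M):=\sum_{N\ge0}\frac1{N!}\sum_{i_1,\dots,i_N=1}^n\ \prod_{v=1}^N\sum_{w=1}^NM_{i_vi_w}\ \le\ \exp\Big((1+Cx)\big(\operatorname{trace}(M)+\|M\|_E^2/2\big)\Big).
$$

**Proof of Lemma 5.4:** Expanding the product gives a sum over all maps $f$ of $\{1,\dots,N\}$ into itself, with terms $\prod_vM_{i_vi_{f(v)}}$. Such a map consists of cycles with rooted trees attached. Summing over the labels from the leaves inward, each vertex outside the cycles contributes at most $x$. A cycle of length $l$ then contributes $\operatorname{trace}(M^l)$.

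There are $j^{j-1}$ rooted trees on $j$ labelled vertices, so the exponential formula yields

$$
\Xi(M)\le\exp\Big(\sum_{l\ge1}\frac{\vartheta^l}{l}\operatorname{trace}(M^l)\Big),\qquad\vartheta:=\sum_{j\ge1}\frac{j^{j-1}x^{j-1}}{j!}\le\frac1{1-ex}.
$$

Finally, $\|M\|\le x$, whence $\operatorname{trace}(M^l)\le\|M\|_E^2\,x^{l-2}$ for $l\ge2$. $\square$

In order to keep track of signs we use anticommuting variables. Let $\Lambda$ be the complex Grassmann algebra with generators $\psi_{ci}$, where $c\in\Omega:=\{1,2,3,4\}$ is a *color* and $i\in\{1,\dots,n\}$ is a *site*. Let $\langle\cdot,\cdot\rangle$ be the bilinear form for which the ordered monomials are orthonormal. On real elements it is an inner product.

For an antisymmetric $4n\times4n$ matrix $G$ put $\mathcal E_G(f):=\langle f,\exp(\psi'G\psi/2)\rangle$. Two standard identities will be needed. The first one is Wick's formula

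$$
\mathcal E_G(\psi_{\alpha_1}\cdots\psi_{\alpha_m})=\operatorname{Pf}\big((G_{\alpha_r\alpha_s})_{r,s\le m}\big),\tag{5.5}
$$

where the Pfaffian is zero for odd $m$. Secondly, if $L$ is antisymmetric and $I-LG$ is nonsingular, then

$$
\mathcal E_G\big(f\exp(\psi'L\psi/2)\big)=Z_o\,\mathcal E_K(f),\qquad Z_o^2=\det(I-LG),\quad K:=G(I-LG)^{-1}.\tag{5.6}
$$

Indeed, for nonsingular $G$ the functional $\mathcal E_G$ is the normalized Berezin integral with weight $\exp(-\psi'G^{-1}\psi/2)$, and $K^{-1}=G^{-1}-L$; see Caracciolo, Sokal and Sportiello (2013, Appendix A). The general case follows by continuity.

Let $J$ be the antisymmetric $4\times4$ matrix whose only nonzero entries above the diagonal are $J_{12}=J_{34}=1$. We write $\mathcal E:=\mathcal E_{J\otimes A}$. For $S\subset\Omega$ let $\psi_{S,i}$ be the ordered product of the $\psi_{ci}$, $c\in S$. For $t=(t_S)\in\mathbf C^7$, indexed by the nonempty subsets of $\Omega$ of even size, put

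$$
\phi_i(t):=1+\sum_St_S\,\psi_{S,i}.
$$

Given distinct subsets $S_1,\dots,S_\ell$ of $\Omega$ of odd size, where $0\le\ell\le8$, define

$$
\Phi(t):=\sum_{i_1,\dots,i_\ell\ \text{distinct}}\psi_{S_1,i_1}\cdots\psi_{S_\ell,i_\ell}\prod_{j\notin\{i_1,\dots,i_\ell\}}\phi_j(t).\tag{5.7}
$$

In the remainder of this subsection, $C$ denotes constants depending only on the bounds in (5.3), while $C_\epsilon$ may depend on $\epsilon$ too.

**Lemma 5.5** *Let $\epsilon>0$ be sufficiently small. Then for all sufficiently large $n$,*

$$
|\mathcal E(\Phi(t))|\le C_\epsilon\,n^{\ell/2}\exp\big(n|t|^2/2+C\epsilon k\big)
$$

*whenever $1\le k\le\epsilon^2q$ and $n|t|^2\le2k$.*

**Proof of Lemma 5.5:** *Step 1: The quadratic terms.* Let $T$ be the antisymmetric $4\times4$ matrix with $T_{cd}=t_{\{c,d\}}$ for $c<d$, and let $\theta_i:=\sum_{c<d}T_{cd}\psi_{ci}\psi_{di}$. Then

$$
\phi_i(t)=\exp(\theta_i+u\,\psi_{\Omega,i}),\qquad u:=t_\Omega-\operatorname{Pf}(T).
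$$

Our assumptions and (5.3) imply that

$$
|t|\le2\epsilon,\qquad|u|\le|t_\Omega|+|t|^2,\qquad\eta:=\|T\|\,\|A\|\le C\epsilon\le1/2 .
$$

We apply (5.6) with $G=J\otimes A$ and $L=T\otimes I$. Since $\operatorname{trace}(A)=0$,

$$
\log|Z_o|\le\frac12\sum_{m\ge2}\frac{|\operatorname{trace}((TJ)^m)|\,|\operatorname{trace}(A^m)|}{m}\le\frac{n\|T\|_E^2}{4(1-\eta)}\le\frac n2\sum_{\#S=2}|t_S|^2+C\epsilon k .\tag{5.8}
$$

Moreover, $K=\sum_{m\ge0}J(TJ)^m\otimes A^{m+1}$. The $4\times4$ block of $K$ belonging to sites $i,j$ has operator norm at most

$$
\Gamma_{ij}:=\sum_{m\ge0}\|T\|^m\,|(A^{m+1})_{ij}| .
$$

The $i$th row of $A^{m+1}$ has norm at most $\|A\|^mr_i^{1/2}$, and $|(A^{m+1})_{ii}|\le\|A\|^{m-1}r_i$ for $m\ge1$. Hence $\sum_j\Gamma_{ij}^2\le r_i/(1-\eta)^2$ and $\Gamma_{ii}\le|A_{ii}|+2r_i\|T\|$. By (5.3), for large $n$,

$$
\max_i\sum_j\Gamma_{ij}^2\le C,\qquad\sum_{i,j}\Gamma_{ij}^4\le(1+C\epsilon)n,\qquad\sum_i\Gamma_{ii}^2\le Ck .\tag{5.9}
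$$

*Step 2: The odd terms.* For a set $S$ of odd size, $\psi_{S,i}\,\phi_i(t)^{-1}=\psi_{S,i}(1-\theta_i)$. Therefore

$$
\Phi(t)=\Big(\sum_{i_1,\dots,i_\ell\ \text{distinct}}\ \prod_{r=1}^\ell\psi_{S_r,i_r}(1-\theta_{i_r})\Big)\prod_{j=1}^n\phi_j(t).
$$

We remove the restriction to distinct sites by Möbius inversion over the partitions of $\{1,\dots,\ell\}$. Each block of a partition then contributes a linear combination, with bounded coefficients, of the sums $Y_S:=\sum_i\psi_{S,i}$. For a block with one element only sets $S$ of size one or three occur.

Terms containing a factor $Y_S$ with $\#S=1$ are annihilated by $\mathcal E_K$. This follows from $A\mathbf 1=0$ upon expanding the Pfaffian in (5.5) along the corresponding row. Consequently $\mathcal E(\Phi(t))/Z_o$ is a linear combination, with boundedly many bounded coefficients, of expressions

$$
F:=\mathcal E_K\big(Y_{U_1}\cdots Y_{U_h}\exp(uY_\Omega)\big).
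$$

Here $h=h_1+h_2$ with $h_1+2h_2\le\ell$, and $U_1,\dots,U_{h_1}$ have three elements each.

*Step 3: Hadamard's inequality.* Put $U_v:=\Omega$ for $v>h$. Then

$$
F=\sum_{m\ge0}\frac{u^m}{m!}\sum_{i_1,\dots,i_{h+m}}\mathcal E_K\Big(\prod_{v=1}^{h+m}\psi_{U_v,i_v}\Big).
$$

Consider a nonzero term. Its generators are distinct, and by (5.5) it is the Pfaffian of a principal submatrix of $K$. Each of the $\#U_v$ rows belonging to $v$ has squared norm at most $R_v:=\sum_{w=1}^{h+m}\Gamma_{i_vi_w}^2$, and also at most $C$, by (5.9). Hadamard's inequality bounds the modulus of the Pfaffian by $\prod_v\min(R_v,C)^{\#U_v/4}$. The $v$th factor is at most

$$
C\sum_w\Gamma_{i_vi_w}\quad(v\le h_1),\qquad C\sum_w1\quad(h_1<v\le h),\qquad\sum_w\Gamma_{i_vi_w}^2\quad(v>h).
$$

Now define

$$
M_{ij}:=\epsilon n^{-1/2}\,\Gamma_{ij}+\epsilon n^{-1}+|u|\,\Gamma_{ij}^2 .
$$

In the term $N=h+m$ of $\Xi(M)$, split each factor according to the three summands of $M$. Keep only those products in which they are chosen $h_1$, $h_2$ and $m$ times, respectively. There are $N!/(h_1!\,h_2!\,m!)$ such products, and they have the same sum over the labels. This shows that

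$$
|F|\le C_\epsilon\,n^{h_1/2+h_2}\,\Xi(M)\le C_\epsilon\,n^{\ell/2}\,\Xi(M).
$$

By (5.9), the row sums of $M$ are at most $C\epsilon$, and $\operatorname{trace}(M)\le C\epsilon k$. Furthermore,

$$
\|M\|_E\le(1+C\epsilon)n^{1/2}|u|+C\epsilon\le n^{1/2}|t_\Omega|+C\epsilon k^{1/2}.
$$

Lemma 5.4 gives $\log\Xi(M)\le n|t_\Omega|^2/2+C\epsilon k$. Together with (5.8) this proves the assertion. $\square$

**Proof of Lemma 5.3:** Let

$$
\Psi_A:=\frac1{(k!)^2}\Big(\sum_{i,j}A_{ij}\psi_{1i}\psi_{2j}\Big)^k\Big(\sum_{i,j}A_{ij}\psi_{3i}\psi_{4j}\Big)^k .
$$

This is the part of $\exp(\psi'(J\otimes A)\psi/2)$ with $k$ generators of each color. Up to signs not depending on $A$, its coefficients are the products of two $k\times k$ minors of $A$. By the Cauchy–Binet formula and the symmetry of $B$, the number $e_k$ is the sum of the products of corresponding $k\times k$ minors of $A$ and $B^\pi$. Hence $e_k^2=\langle\Psi_A,\Psi_{B^\pi}\rangle$.

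Permutations of the sites act orthogonally on the real elements of $\Lambda$. Their average $\mathcal S$ is the orthogonal projector onto the invariant elements. Thus

$$
\mathbb E(e_k^2)=\langle\Psi_A,\mathcal S\Psi_B\rangle\le\|\mathcal S\Psi_A\|\,\|\mathcal S\Psi_B\|,
$$

and it suffices to show that $\|\mathcal S\Psi_A\|^2\le C_\delta\exp(\delta k)$, the proof for $B$ being the same.

The *type* of a monomial is the family $\mathbf m=(m_S)_{\emptyset\ne S\subset\Omega}$, where $m_S$ counts the sites at which precisely the colors in $S$ occur. Put $\bar m:=\sum_Sm_S$. Up to signs, the monomials of one type form a single orbit. So their span contains at most one invariant direction.

If $m_S\ge2$ for a set $S$ of odd size, then exchanging two such sites changes the sign of the monomial, and there is no nonzero invariant. Otherwise let $S_1,\dots,S_\ell$ be the sets of odd size with $m_S=1$. Let $X_{\mathbf m}$ be the coefficient of $\prod_{\#S\text{ even}}t_S^{m_S}$ in (5.7). It is invariant and contains each of the $(n)_{\bar m}/\prod_Sm_S!$ monomials of type $\mathbf m$ with coefficient $\pm1$. Therefore

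$$
\|\mathcal S\Psi_A\|^2\le\sum_{\mathbf m}\frac{\prod_Sm_S!}{(n)_{\bar m}}\,\mathcal E(X_{\mathbf m})^2,\tag{5.10}
$$

the sum extending over the types of the latter kind with $\sum_S\#S\,m_S=4k$. There are at most $2^8(2k+1)^7$ of them.

We apply Cauchy's inequality for the coefficients of the polynomial $\mathcal E(\Phi(t))$ on the torus $|t_S|=(m_S/n)^{1/2}$. There $n|t|^2=\bar m-\ell\le2k$, so Lemma 5.5 yields

$$
\mathcal E(X_{\mathbf m})^2\le C_\epsilon\,n^{\bar m}\exp(C\epsilon k)\prod_{\#S\text{ even},\ m_S>0}(e/m_S)^{m_S}.
$$

Now $m!\,(e/m)^m\le em^{1/2}$ for $m\ge1$. Further, $\bar m\le4k\le4\epsilon^2n$ entails that $(n)_{\bar m}\ge n^{\bar m}(1-4\epsilon^2)^{4k}$. Hence the right hand side of (5.10) is at most $C_\epsilon k^{11}\exp(C\epsilon k)$. It remains to choose $\epsilon$ with $C\epsilon<\delta$. $\square$

### 5.5 Proofs for Section 3

**Proof of Theorem 3.1:** Fix $0<r<s<1$. We show first that

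$$
\sum_{k\ge0}|e_k|r^k=O_p(1).\tag{5.11}
$$

Choose $\delta>0$ with $r\exp(\delta/2)<1$, and take $\epsilon$ from Lemma 5.3. Then the sum over $k\le\epsilon^2q$ has bounded expectation.

For the other coefficients a crude bound on $D$ suffices. For $w\in\mathbf C$ and integers $L\ge1$,

$$
\log|1-w|+\operatorname{Re}\sum_{l=1}^{L-1}w^l/l\le L|w|^L .
$$

For $|w|\le1$ this follows from the usual bound for Weierstrass factors (Rudin 1987, Lemma 15.8). For $|w|\ge1$ each of the $L$ terms is at most $|w|^L$.

Let $L$ be even. By (5.1), the eigenvalues $\lambda$ of $AB^\pi$ satisfy $\sum|\lambda|^L\le\tau_L+4q$. Summing the last display over $w=z\lambda$ and using Lemma 5.2, we obtain

$$
\max_{|z|\le s}\log|D(z)|\le\sum_{l<L}|\tau_l|+Ls^L(\tau_L+4q)=4Ls^Lq+O_p(1).
$$

Cauchy's inequality now gives

$$
\sum_{k>\epsilon^2q}|e_k|r^k\le\frac{(r/s)^{\epsilon^2q}}{1-r/s}\exp\big(4Ls^Lq+O_p(1)\big).
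$$

This tends to zero in probability if $L$ is fixed so large that $4Ls^L<\epsilon^2\log(s/r)$. Thus (5.11) holds for every $r<1$.

It remains to bound $|D|$ from below. Let $g_L(z):=\sum_{l\le L}\tau_lz^l/l$. By Lemma 5.2,

$$
\limsup_{n\to\infty}\ \mathbb E\max_{|z|\le s}|g_L(z)|\le\sum_{l\ge1}(2l+1)^{5/2}s^l<\infty,
$$

and the bound does not depend on $L$. Given $\alpha>0$, this and (5.11), with $s$ in place of $r$, provide a number $\Theta$ with the following property. For every fixed $L$, the event

$$
\max_{|z|\le s}|D(z)|\le\Theta\qquad\text{and}\qquad\max_{|z|\le s}|g_L(z)|\le\Theta
$$

has probability at least $1-\alpha+o(1)$.

Near the origin, $\log D(z)=-\sum_{l\ge1}\tau_lz^l/l$. Hence the entire function $D\exp(g_L)-1$ has a zero of order at least $L+1$ there. On the event above, Schwarz's lemma yields

$$
\max_{|z|\le r}\big|D(z)\exp(g_L(z))-1\big|\le(1+\Theta e^\Theta)(r/s)^{L+1}.
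$$

Choose $L$ such that the right hand side is at most $1/2$. Then $e^{-\Theta}/2\le|D(z)|\le\Theta$ for $|z|\le r$. $\square$

**Proof of Theorem 3.2:** We begin with part [b]. Let $h_k$ be the monic polynomial of degree $k\ge1$ with $h_k(z+1/z)=z^k+z^{-k}$. For $x=\mu+2\sigma\cos\theta$ one verifies that

$$
x=a(1-b)\,|1-\zeta_-e^{i\theta}|^2,\qquad1-x=(1-a)(1-b)\,|1-\zeta_+e^{i\theta}|^2 .
$$

Since $1/(x(1-x))=1/x+1/(1-x)$, the angle $\theta\in(0,\pi)$ has under $W$ the density $(1-a)f_{\zeta_-}+af_{\zeta_+}$, where

$$
f_\zeta(\theta):=\frac2\pi\,\frac{\sin^2\theta}{1-2\zeta\cos\theta+\zeta^2}\ \in\ \Big[\frac{\sin^2\theta}{2\pi},\ \frac2\pi\Big].
$$

For $|\zeta|<1$ we have $f_\zeta(\theta)=\pi^{-1}\sum_{j\ge0}\zeta^j\big(\cos j\theta-\cos(j+2)\theta\big)$. Therefore $\int2\cos(k\theta)f_\zeta(\theta)\,d\theta$ equals $\zeta$ for $k=1$ and $\zeta^k-\zeta^{k-2}$ for $k\ge2$. By continuity this holds for $|\zeta|=1$ too. Moreover,

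$$
\frac{1-a}{\zeta_-}+\frac a{\zeta_+}=0,\qquad q(1-a)(\zeta_-^{-2}-1)=p-q,\qquad qa(\zeta_+^{-2}-1)=n-1-p-q .
$$

Comparison with (5.1) gives the exact identity

$$
\tau_k=\sum_{j=1}^qh_k(\xi_j)-q\int h_k\Big(\frac{x-\mu}\sigma\Big)\,W(dx),\qquad k\ge1,\tag{5.12}
$$

which is valid for arbitrary projections.

Passing to subsequences, we may assume that $a$, $\zeta_-$ and $\zeta_+$ converge. Then the law of $(x-\mu)/\sigma$ under $W$ converges in total variation to a continuous distribution $W_o$ with support $[-2,2]$. By (5.12) and Lemma 5.2, all moments of the empirical distribution of the $\xi_j$ converge in probability to those of $W_o$. This proves part [b]. It also shows that $\xi_1\ge2-o_p(1)$ and $\xi_q\le-2+o_p(1)$.

If $|\xi_j|\ge r+1/r$ for some $j$ and some $r\in(0,1)$, then by (5.1) the function $D$ has a zero of modulus at most $r$. According to Theorem 3.1, the probability of this event tends to zero. This completes the proof of part [a].

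As for part [c], note that

$$
1-\rho_j^2=(1-a)(1-b)(1-\xi_j\zeta_++\zeta_+^2),\qquad1-\zeta_-\zeta_+=\frac1{1-b},\qquad1-\zeta_+^2=\frac{1-a-b}{(1-a)(1-b)} .
$$

Thus (5.1) yields

$$
\prod_{j=1}^q(1-\rho_j^2)=D(\zeta_+)\,\frac{(1-a)^{n-1-p}(1-b)^{n-1-q}}{(1-a-b)^{n-1-p-q}} .
$$

Here $\limsup\zeta_+<1$, so that Theorem 3.1 applies. $\square$

**Proof of Proposition 3.4:** By (5.12),

$$
\sum_j\rho_j^4-q\int x^2\,W(dx)=2\mu\sigma\tau_1+\sigma^2\tau_2 .
$$

It follows from (5.2) that $\mathbb E(B^\pi)=0$, whence $\mathbb E(\tau_1)=0$. We expand $\mathbb E(\tau_2)$ as in (5.4), with a single cycle of length four. All quotient graphs have two edges. For such a graph, (5.2) implies that $\hom(G,A)=0$ unless $G$ is a bundle or one vertex with two loops, and then $|\hom(G,A)|\le n$.

Hence all sums $\operatorname{inj}$ are of order $O(n)$, and the partitions with at least two blocks contribute $O(1)$. The partition with one block contributes

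$$
n^{-1}\sum_iA_{ii}^2\sum_jB_{jj}^2=\frac{\Delta(P)\Delta(Q)}{n\sigma^2}.
$$

Since $\sigma^2\le ab$, the assertion follows. $\square$

### 5.6 Proof of Theorem 4.1

Let $P:=P(\mathbf x_1,\dots,\mathbf x_n)$ and $Q:=P(\mathbf y_1,\dots,\mathbf y_n)$, and let $\pi$ be independent of the data. If the second tuple is exchangeable, Lemma 2.1 shows that $(P,Q)$ has the same distribution as $(P,Q^\pi)$. If the first one is exchangeable, $(P,Q)$ is distributed as $(P^{\pi^{-1}},Q)$, and this pair has the same canonical correlations as $(P,Q^\pi)$.

Theorem 3.2 holds for every sequence of pairs of $2$-balanced projections with ranks $p,q$. Consequently it holds uniformly over all such pairs. The assertion follows by conditioning on $(P,Q)$. $\square$

## 6 Some final remarks

The only properties of Tyler's estimator which enter the proofs are its equivariance and the exact equation (2.1). In particular, $\widehat\Sigma$ need not be close to any population quantity. This is why no regularity conditions on the distributions appear, apart from general position.

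Our results concern two independent samples and, for the extreme canonical correlations, first order asymptotics. We have not studied the power of the test in Remark 4.3, the fluctuations of $\rho_1$ around its limit, or the case $p/n\to1$. It would also be interesting to extend Theorem 3.2 to more than two projections.
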